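# Linear and sublinear convergence of an active set gradient method for $\ell_1$ optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Dai proposed a gradient method for minimizing $f(x)+\mu\|x\|_1$ whose active set is selected by the square root of the shrinkage residual, and showed that its accumulation points are stationary. We determine how far this result can be strengthened for convex problems with a locally Lipschitz gradient, a bounded solution set and quadratic growth. Plain shrinkage-thresholding converges linearly on this class. For the active set method the objective gap is $O(k^{-2})$, and this bound is attained by an $\ell_1$-regularized Huber regression problem in three variables. The example covers every subspace steplength, and its starting points have positive density at a solution. In contrast, the method is R-linearly convergent on every $\ell_2$-$\ell_1$ problem and every $\ell_1$-regularized logistic regression problem. For polyhedral solution sets, sublinear convergence requires a solution that remains optimal when some of its nonzero entries are set to zero. Whenever such a solution exists, appending one independent variable gives a problem on which some run is sublinear.

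*2020 Mathematics Subject Classification.* 90C25, 65K05, 65Y20.

*Key words and phrases.* $\ell_1$ minimization, active set, identification function, quadratic growth, lower bound.

## 1. Introduction

We study the speed of an active set method for

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\mu\|x\|_1, \tag{1.1}$$

where $\mu>0$ and $f$ is convex and differentiable. The main instance is the $\ell_2$-$\ell_1$ problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1. \tag{1.2}$$

Shrinkage methods converge linearly on such problems under weak assumptions. The error bound theory of Luo and Tseng [11], extended to (1.1) by Tseng and Yun [12], needs neither a unique solution nor strict complementarity. Drusvyatskiy and Lewis [6] showed that the error bound is equivalent to quadratic growth of $\phi$ away from its solution set. Linear rates with nonmonotone line searches were obtained by Dai [4] for smooth uniformly convex functions and by Hager, Phan and Zhang [9] for SpaRSA on strongly convex problems. Wen et al. [13] analyzed an active set method based on shrinkage. Recent work on identification without strict complementarity includes [5, 15].

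Cheng and Dai [3] built a method on an identification function of the kind introduced by Facchinei, Fischer and Kanzow [7]. A variable is declared active when it is smaller than a multiple of the square root of the shrinkage residual. This rule finds the zero components near an isolated stationary point that satisfies a second-order condition, even if strict complementarity fails [3, Theorem 2.1]. The free variables are updated with a subspace Barzilai–Borwein steplength (the method ABB) or an approximate subspace exact steplength (the method AGE). The convergence theorem of [3] gives no rate, and we know of no published rate for the method.

One might expect it to be linearly convergent whenever plain shrinkage is. We show that it is not. For convex problems with a locally Lipschitz gradient, a bounded solution set and quadratic growth, we prove the following.

(a) The objective gap is always $O(k^{-2})$ (Theorem 3.1). On one fixed Huber regression problem it has exact order $k^{-2}$ for almost every starting point in an open set, whatever subspace steplengths are used (Theorem 4.1). In this example the active set estimate is correct at every iteration.

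(b) Convergence is R-linear for (1.2), for logistic regression and for convex quadratic $f$, without uniqueness or strict complementarity (Corollary 3.1).

(c) For a polyhedral solution set, convergence is R-linear unless one solution is obtained from another by setting entries to zero (Theorem 3.2). If such a pair exists, then appending one independent variable produces a sublinear run with a constant subspace steplength (Theorem 4.2).

(d) If the square root is replaced by the power $\theta\in(0,1)$, the worst-case order over admissible steplengths is exactly $k^{-1/(1-\theta)}$. A sufficiently large threshold proportional to the residual restores linear convergence. However, if the subspace steplength may range over an interval, every continuous threshold function of the residual that retains the identification property admits a sublinear run (Theorem 4.3).

The example in (a) is a form of zigzagging, a phenomenon studied by Wolfe [14]. Thresholds proportional to a residual were used against it by Bertsekas [2]. In our example the zigzag arises because the threshold is much larger than the residual.

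Section 2 states the method and derives its basic estimates. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $g=\nabla f$, $X^*$ for the solution set and $\phi^*$ for the optimal value. The support of $x$ is $\mathcal T(x)$ and its complement is $\mathcal G(x)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the parameters and the run, but not on $k$. The notation $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$ for large $k$.

## 2. The method and its properties

**Assumption 2.1.**

(i) *$f$ is convex and $g$ is locally Lipschitz continuous.*

(ii) *$X^*$ is nonempty and bounded.*

(iii) *For every level set $\Omega$ of $\phi$ there is $\gamma>0$ such that $\phi(x)-\phi^*\ge\gamma\operatorname{dist}(x,X^*)^2$ on $\Omega$.*

By (i) and (ii), all level sets are compact. Moreover, $g$ has a constant value $g^*$ on $X^*$. Indeed, $f$ is affine on the segment between two solutions $x^*$ and $\hat x$, so $\hat x$ minimizes $f(x)-g(x^*)^Tx$.

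Fix $\nu>0$ and $0<\alpha_{\min}\le\alpha_{\max}$. With $S(y,\tau)_i=\operatorname{sgn}(y_i)\max\{|y_i|-\tau,0\}$, define

$$\psi(x)=S(x-\nu g(x),\nu\mu)-x,\qquad \rho(x)=\omega(\|\psi(x)\|).$$

The residual $\psi$ is locally Lipschitz and vanishes exactly on $X^*$.

**Assumption 2.2.** *The function $\omega:[0,\infty)\to[0,\infty)$ is continuous, vanishes exactly at $0$, and satisfies $\omega(t)\ge\max\{1,\alpha_{\max}/\nu\}\,t$ for all small $t$.*

This assumption holds for

$$\omega(t)=\min\{c_1,c_2t^\theta\},\qquad c_1,c_2>0,\quad 0<\theta<1. \tag{2.1}$$

The choice in [3] is $\theta=1/2$. At a point $x$, put

$$\mathcal A=\{i:|x_i|\le\rho(x)\},\qquad \mathcal F=\{i:|x_i|>\rho(x)\},$$

$$\mathcal A_1=\{i\in\mathcal A:|g_i|\le\mu\},\qquad \mathcal A_2=\mathcal A\setminus\mathcal A_1 .$$

For $i\notin\mathcal A_1$, let $v_i=g_i+\mu\operatorname{sgn}(x_i)$ if $x_i\ne0$, and $v_i=g_i-\mu\operatorname{sgn}(g_i)$ if $x_i=0$. The direction of [3, (2.1)–(2.4)] with subspace steplength $\lambda$ is

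$$d_i=-x_i\ \ (i\in\mathcal A_1),\qquad d_i=-v_i\ \ (i\in\mathcal A_2),\qquad d_i=-\lambda v_i\ \ (i\in\mathcal F). \tag{2.2}$$

**Algorithm 2.1** (Cheng and Dai [3], with a general threshold).

Step 0. *Choose $x^0$, an integer $M\ge1$ and $\eta,\delta\in(0,1)$. Set $k=0$.*

Step 1. *Choose any $\lambda_k\in[\alpha_{\min},\alpha_{\max}]$ and form $d^k$ at $x^k$ by (2.2).*

Step 2. *Let $\alpha_k$ be the largest number in $\{1,\eta,\eta^2,\dots\}$ such that*

$$\phi(x^k+\alpha_kd^k)\le\max_{0\le j\le\min\{k,M-1\}}\phi(x^{k-j})-\delta\alpha_k^2\|d^k\|^2 .$$

Step 3. *Set $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ and return to Step 1.*

ABB and AGE are particular choices of $\lambda_k$. At a solution we have $d=0$, so the sequence is constant once it reaches $X^*$. Write

$$\Gamma_k=\phi(x^k)-\phi^*,\qquad R_k=\max_{0\le j\le\min\{k,M-1\}}\Gamma_{k-j},\qquad t_k=\alpha_k\|d^k\|.$$

The acceptance test becomes

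$$\Gamma_{k+1}+\delta t_k^2\le R_k. \tag{2.3}$$

Thus $R_k$ is nonincreasing, and the iterates stay in $\Omega=\{x:\phi(x)\le\phi(x^0)\}$.

For the rest of this section, Assumptions 2.1 and 2.2 are in force. Let $D>0$ bound $\|d\|$ on $\Omega$. Let $L>0$ be a Lipschitz constant of $g$ on a ball containing all points within distance $D$ of $\Omega$. For $x\in\Omega$ and $\alpha\in[0,1]$,

$$\phi(x+\alpha d)\le\phi(x)+\sum_i m_i(\alpha)+\tfrac L2\alpha^2\|d\|^2, \tag{2.4}$$

where $m_i(\alpha)=\alpha g_id_i+\mu(|x_i+\alpha d_i|-|x_i|)$.

The only active variables that can cross zero are those in

$$\mathcal B=\{i\in\mathcal A_2:x_ig_i>0\}.$$

They need separate treatment, because $|d_i|>2\mu$ for $i\in\mathcal B$ however close $x$ is to $X^*$. Define $p=\sum_ip_i$, where the nonnegative numbers $p_i$ are

$$p_i=\begin{cases} g_ix_i+\mu|x_i|,& i\in\mathcal A_1,\\ v_i^2,& i\in\mathcal A_2\setminus\mathcal B,\\ 2\mu\big(|g_i|-\mu+\min\{2\mu,|x_i|\}\big),& i\in\mathcal B,\\ \lambda v_i^2,& i\in\mathcal F.\end{cases}$$

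Our first lemma relates $p$ to the decrease along $d$ and to the objective gap.

**Lemma 2.1.** *Let $x\in\Omega$ and $\alpha\in[0,1]$.*

(i) *If $\alpha|d_i|\le|x_i|$ for all $i\in\mathcal F$, then $m_i(\alpha)\le-\alpha p_i$ for every $i$.*

(ii) *$\phi(x)-\phi^*\le Cp$, with $C$ independent of $x$ and $\lambda$.*

*Proof.* For $i\notin\mathcal B$ the $i$th component does not cross zero, and substitution gives $m_i(\alpha)=-\alpha p_i$. For $i\in\mathcal B$ we have $|d_i|=|g_i|+\mu>2\mu$ and

$$m_i(\alpha)=-\alpha|d_i|(|g_i|-\mu)-2\mu\min\{\alpha|d_i|,|x_i|\}\le-\alpha p_i. \tag{2.5}$$

This proves (i).

Let $\hat x$ be the solution nearest to $x$, and put $\Gamma=\phi(x)-\phi^*$. By convexity,

$$\Gamma\le\sum_i\big[g_i(x_i-\hat x_i)+\mu(|x_i|-|\hat x_i|)\big].$$

For $i\in\mathcal A_1$ the summand is at most $p_i$, since $|g_i|\le\mu$. For $i\in\mathcal B$ it is at most $(|g_i|+\mu)|x_i|+(|g_i|-\mu)|\hat x_i|\le Cp_i$. For the remaining indices it is at most $|v_i||x_i-\hat x_i|$, because $v_i-g_i$ is a subgradient of $\mu|\cdot|$ at $x_i$. Hence

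$$\Gamma\le Cp+C\sqrt p\,\|x-\hat x\|\le Cp+C\sqrt{p\Gamma},$$

which gives (ii). □

We denote the value of $p$ at iteration $k$ by $P_k$. For $\theta=1/2$, the next lemma corresponds to [3, Theorem 3.1]. We give a proof that covers general $\omega$ and allows for crossings in $\mathcal B$. Its last step follows [8].

**Lemma 2.2.** *The line search terminates at every iteration, and $R_k\to0$.*

*Proof.* Fix $\epsilon>0$. On the compact set $\{x\in\Omega:\phi(x)-\phi^*\ge\epsilon\}$ we have $\rho\ge\rho_0>0$ and, by Lemma 2.1(ii), $p\ge\bar p>0$. By (2.4) and Lemma 2.1(i), every

$$\alpha\le\min\Big\{1,\ \frac{\rho_0}{D},\ \frac{\bar p}{(L/2+\delta)D^2}\Big\}$$

passes the test. For such $\alpha$ we also have $\alpha\bar p\le-\sum_i m_i(\alpha)\le C\alpha\|d\|$. So the line search terminates, and $t_k$ is bounded away from zero on the iterations with $\Gamma_k\ge\epsilon$.

Suppose that $R_k\downarrow R>0$. For $k\ge M$, choose $l=l(k)\in(k-M,k]$ with $\Gamma_l=R_k$. By (2.3), $\delta t_{l-1}^2\le R_{l-1}-R_k\to0$. Uniform continuity of $\phi$ on $\Omega$ then gives $\Gamma_{l-1}\to R$. This contradicts the preceding paragraph with $\epsilon=R/2$. □

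We next show that crossings stop after finitely many iterations.

**Lemma 2.3.** *There is $k_0$ such that, for all $k\ge k_0$, no component crosses zero on the segment $[x^k,x^k+d^k]$, and*

$$|d_i^k|\le C\sqrt{\Gamma_k}\qquad(i\notin\mathcal A_1^k), \tag{2.6}$$

$$\phi(x^k+\alpha d^k)\le\phi(x^k)-\alpha P_k+\tfrac L2\alpha^2\|d^k\|^2\qquad(0\le\alpha\le1). \tag{2.7}$$

*Proof.* Quadratic growth and Lemma 2.2 give

$$\|\psi(x^k)\|\le C\operatorname{dist}(x^k,X^*)\le C\sqrt{\Gamma_k}\to0. \tag{2.8}$$

Hence $\rho(x^k)\to0$ and $g(x^k)\to g^*$. Consider only $k$ so large that

$$\rho(x^k)\ge\max\{1,\alpha_{\max}/\nu\}\|\psi(x^k)\|,\qquad \|g(x^k)-g^*\|<\mu .$$

If $i\in\mathcal F$, then $|\psi_i|<|x_i|$. Thus $x_i+\psi_i$ has the sign of $x_i$, which implies $\psi_i=-\nu v_i$. Consequently $|d_i|\le\alpha_{\max}|\psi_i|/\nu<|x_i|$. So Lemma 2.1(i) applies for all $\alpha\in[0,1]$, and (2.7) follows. For $i\in\mathcal A_2\setminus\mathcal B$ the definition of $S$ also gives $\psi_i=-\nu v_i$. In view of (2.8), it remains to prove that $\mathcal B^k$ is eventually empty.

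Let $W^k=\{i:x_i^kg_i^*>0\}$. Whenever $|g_i(x^k)|>\mu$, the numbers $g_i(x^k)$ and $g_i^*$ have the same sign. Therefore $\mathcal B^k\subset W^k$. A nonzero component outside $\mathcal B^k$ does not cross zero, and a zero component can move only in the direction of $-g_i^*$. It follows that $W^{k+1}\subset W^k$, so $W^k$ is eventually constant.

Suppose that $i\in\mathcal B^k$ for infinitely many $k$. For large such $k$ we have $i\in W^{k+1}$, and hence

$$2\mu\alpha_k\le\alpha_k|d_i^k|<|x_i^k|\le\rho(x^k)\to0 .$$

In particular, the trial step $\alpha_k/\eta\le1$ was rejected. All $m_j(\alpha_k/\eta)$ are nonpositive, and (2.5) gives

$$m_i(\alpha_k/\eta)\le m_i(\alpha_k)=-\alpha_k(d_i^k)^2\le-4\mu^2\alpha_k .$$

By (2.4), rejection implies $4\mu^2\alpha_k<(L/2+\delta)D^2\alpha_k^2/\eta^2$. This bounds $\alpha_k$ away from zero, a contradiction. □

The last lemma of this section shows that every step lowers the reference value $M$ iterations later, although the line search is nonmonotone.

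**Lemma 2.4.** *For $k\ge k_0$,*

$$R_k-R_{k+M}\ge c\,(R_k-\Gamma_k+\alpha_kP_k), \tag{2.9}$$

$$\sum_{j\ge k}t_j^2\le CR_k. \tag{2.10}$$

*Proof.* Fix $k$ and put $E_j=R_k-\Gamma_j\ge0$ for $j\ge k$. By (2.3) and (2.7),

$$E_{j+1}\ge\delta t_j^2,\qquad E_{j+1}\ge E_j+\alpha_jP_j-\tfrac L2t_j^2 .$$

Let $q=2\delta/(2\delta+L)$. Averaging these inequalities with weights $1-q$ and $q$ eliminates $t_j$ and gives $E_{j+1}\ge q(E_j+\alpha_jP_j)$. Therefore

$$R_k-R_{k+M}=\min_{1\le j\le M}E_{k+j}\ge q^{M-1}E_{k+1}.$$

The bound $E_{k+1}\ge q(E_k+\alpha_kP_k)$ yields (2.9). The bound $E_{k+1}\ge\delta t_k^2$ yields $t_k^2\le C(R_k-R_{k+M})$, and summation gives (2.10). □

## 3. Convergence analysis

We begin with a rate that does not depend on the shape of the solution set.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that $\omega(t)=O(t^\theta)$ as $t\downarrow0$. If $0<\theta<1$, then*

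$$\phi(x^k)-\phi^*=O\big(k^{-1/(1-\theta)}\big).$$

*In particular, the gap is $O(k^{-2})$ for the method of [3]. If $\theta=1$, the gap tends to zero R-linearly.*

*Proof.* We may assume that no iterate is a solution. For $i\in\mathcal A_1^k$ we have $|d_i^k|\le\rho(x^k)$. Together with (2.6) and (2.8), this gives, for large $k$,

$$\|d^k\|^2\le CR_k^\theta. \tag{3.1}$$

If $\alpha_k<1$, then $\alpha_k/\eta$ was rejected. So (2.7) implies

$$\alpha_k\ge\min\Big\{1,\ \frac{\eta P_k}{(L/2+\delta)\|d^k\|^2}\Big\}.$$

When $\Gamma_k\ge R_k/2$, Lemma 2.1(ii) gives $P_k\ge cR_k$, and then $\alpha_kP_k\ge cR_k^{2-\theta}$. Otherwise $R_k-\Gamma_k\ge R_k/2\ge cR_k^{2-\theta}$. In both cases (2.9) gives

$$R_{k+M}\le R_k-cR_k^{2-\theta}. \tag{3.2}$$

For $\theta=1$ this is a linear rate. For $\theta<1$, convexity of $t\mapsto t^{\theta-1}$ gives $R_{k+M}^{\theta-1}\ge R_k^{\theta-1}+c(1-\theta)$, and the result follows. □

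The loss in (3.1) comes from active variables that are much larger than the distance to $X^*$. Whether they can persist is related to the following property.

**Definition 3.1.** Two distinct solutions $x^*,\hat x$ form a *nested pair* if $\hat x_i=x_i^*$ for all $i\in\mathcal T(x^*)$. Equivalently, $x^*$ is obtained from $\hat x$ by setting some nonzero entries to zero.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the iterates have a limit $x^*\in X^*$. Put $\mathcal T=\mathcal T(x^*)$ and $\mathcal G=\mathcal G(x^*)$. If*

$$\|\hat x_{\mathcal G}\|\le C\|\hat x_{\mathcal T}-x^*_{\mathcal T}\|\qquad\text{for all }\hat x\in X^*, \tag{3.3}$$

*then $\phi(x^k)\to\phi^*$ and $x^k\to x^*$ R-linearly. Condition (3.3) holds in each of the following cases:*

(i) *$|g_i^*|<\mu$ for all $i\in\mathcal G$;*

(ii) *$X^*$ is a polyhedron with no nested pair, for example a single point.*

*Proof.* Again we may assume that no iterate is a solution. Since $P_k\ge c\Gamma_k$ and $\alpha_k\le1$, (2.9) gives $R_k-R_{k+M}\ge c\alpha_kR_k$. We telescope square roots, as in the Łojasiewicz argument (see [1]). For $k\ge k_0$,

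$$\sum_{j\ge k}\alpha_j\sqrt{R_j}\le C\sum_{j\ge k}\big(\sqrt{R_j}-\sqrt{R_{j+M}}\big)\le C\sqrt{R_k}. \tag{3.4}$$

A step with $i\in\mathcal A_1^j$ does not increase $|x_i|$. By (2.6), any other step changes $|x_i|$ by at most $C\alpha_j\sqrt{R_j}$. So the increases of $|x_i|$ are summable. Since $|x_i|\ge0$, the decreases are summable too. There are no crossings after iteration $k_0$, and hence $x^k$ converges. Its limit $x^*$ is a solution by Lemma 2.2.

For large $k$ we have $\mathcal T\subset\mathcal F^k$, because $\rho(x^k)\to0$. By (2.6) and (3.4),

$$\|x^k_{\mathcal T}-x^*_{\mathcal T}\|\le C\sqrt{R_k}.$$

Apply (3.3) to the solution nearest to $x^k$. Using (2.8), we obtain

$$\|x^k_{\mathcal G}\|\le C\|x^k_{\mathcal T}-x^*_{\mathcal T}\|+C\operatorname{dist}(x^k,X^*)\le C\sqrt{R_k}.$$

Since $\mathcal A_1^k\subset\mathcal G$, inequality (3.1) now holds with $\theta=1$. The derivation of (3.2) shows that $R_k\to0$ R-linearly. The last two displays give the same conclusion for $\|x^k-x^*\|$.

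In case (i), every solution vanishes on $\mathcal G$, because $g=g^*$ on $X^*$. In case (ii), the cone generated by $X^*-x^*$ is closed and contains no nonzero $z$ with $z_{\mathcal T}=0$. By compactness of its intersection with the unit sphere, $\|z\|\le C\|z_{\mathcal T}\|$ on this cone. Thus (3.3) holds in both cases. □

The theorem covers both problem classes tested in [3].

**Corollary 3.1.** *Let $f(x)=h(Ax)+a^Tx$, where $h$ has a locally Lipschitz gradient and is strongly convex on every ball. Suppose that $X^*$ is nonempty and bounded and that Assumption 2.2 holds. Then Algorithm 2.1 converges R-linearly from every starting point. This includes every problem (1.2), every $\ell_1$-regularized logistic regression problem, and every convex quadratic $f$ for which $X^*$ is nonempty and bounded.*

*Proof.* Quadratic growth is known for this class [6, 11, 12], and we recall the argument. Fix $x^*\in X^*$ and put $\Pi(x)=(g^*)^Tx+\mu\|x\|_1$. Then $\Pi\ge0$, $\Pi(x^*)=0$, and

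$$\phi(x)-\phi^*=\big[h(Ax)-h(Ax^*)-\nabla h(Ax^*)^TA(x-x^*)\big]+\Pi(x).$$

On a level set the bracket is at least $c\|A(x-x^*)\|^2$. So $X^*$ is the polyhedron $\{x:Ax=Ax^*,\ \Pi(x)\le0\}$. Hoffman's theorem [10] bounds the distance to a nonempty polyhedron by a multiple of the violation of its defining linear constraints. This gives Assumption 2.1(iii).

Suppose that $x^*$ and $x^*+z$ were a nested pair. Then $Az=0$, and $x^*$ and $z$ have disjoint supports. Hence $t\mapsto\phi(x^*+tz)$ is affine on $[0,\infty)$. It equals $\phi^*$ at $t=0$ and $t=1$, so $X^*$ is unbounded, a contradiction. Theorem 3.2(ii) now applies. □

## 4. Lower bounds

Our examples contain a quantity $\xi_k$ that is much larger than $\sqrt{R_k}$ and must be driven to zero. By (2.10), this takes many steps.

**Lemma 4.1.** *Suppose that (2.10) holds for $k\ge k_0$, and let $0<\theta<1$. Let $\xi_k>0$ satisfy*

$$\xi_k/2\le\xi_{k+1}\le\xi_k,\qquad \xi_k-\xi_{k+1}\le t_k,\qquad R_k\le C\xi_k^{2/\theta}.$$

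*Then $\xi_k^{2/\theta}\ge ck^{-1/(1-\theta)}$ for large $k$.*

*Proof.* We may assume that $\xi_k\to0$. For large $k$, let $j$ be the last index with $\xi_j\ge2\xi_k$. Then $k_0\le j<k$ and $\xi_j\le2\xi_{j+1}<4\xi_k$. By the Cauchy–Schwarz inequality and (2.10),

$$\xi_k\le\xi_j-\xi_k\le\sum_{i=j}^{k-1}t_i\le C\sqrt{kR_j}\le C\sqrt k\,\xi_k^{1/\theta}.$$

Rearranging proves the lemma. □

### 4.1. A Huber regression problem

Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. Consider

$$\min_{x\in\mathbb R^3}\ H(x_1+x_2-3)+H(x_1-x_2)+H(2x_3-\tfrac12)+\|x\|_1. \tag{4.1}$$

Put $\xi=x_1+x_2$, $u=x_1-x_2$ and $w=x_3$. Then

$$\phi-\tfrac{21}8=\big[H(\xi-3)+\xi-\tfrac52\big]+\big[|x_1|+|x_2|-\xi\big]+H(u)+\big[H(2w-\tfrac12)+|w|-\tfrac18\big].$$

On a bounded set, the four terms dominate positive multiples of $\max\{\xi-2,0\}^2$, $\max\{-\xi,0\}^2$, $u^2$ and $w^2$, respectively. All four vanish on the segment $\{(s,s,0):0\le s\le1\}$. Hence this segment is $X^*$, and Assumption 2.1 holds. In particular, shrinkage-thresholding with a small fixed step converges linearly on (4.1) [6].

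**Theorem 4.1.** *Let $\omega$ be given by (2.1) with $\theta=1/2$, as in [3], and let the other parameters be arbitrary. There is an open set $U\subset\mathbb R^3$, of positive Lebesgue density at the solution $0$, with the following property. For every $x^0\in U$ outside a countable union of planes, and for every choice of the $\lambda_k$, Algorithm 2.1 applied to (4.1) satisfies*

$$\phi(x^k)-\phi^*\asymp k^{-2},\qquad \|x^k\|\asymp k^{-1/2}.$$

*Moreover, $\mathcal A^k=\mathcal G(0)$ for every $k$.*

*Proof.* Choose $\bar\alpha\in(0,1/2]$ with $(1-\bar\alpha)^{2M}\ge(1+\delta)/(1+2\delta)$, and set

$$K=\frac{2(1+2\delta)}{\delta},\qquad K_1=2\sqrt{K/\delta},\qquad K_2=\frac2{\sqrt\delta}+2K_1,$$

$$\epsilon=\min\Big\{\frac{\sqrt\delta}{8},\ \frac{\bar\alpha}{2K_1},\ \frac{\log2}{8K_2}\Big\},\qquad a=c_2\sqrt{\min\{1,4\nu\}} .$$

Define

$$U=\Big\{x:\ 0<\xi<\min\{c_1,\tfrac12\},\quad \frac{2\xi^2}{a^2}<w<\epsilon\xi,\quad |u|<\frac{2w}{\sqrt\delta}\Big\}.$$

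Near $0$, this is a nonempty open cone with a cusp of density zero removed. So $U$ has positive density at $0$.

For $\alpha\in\{\eta,\eta^2,\dots\}$, let

$$T_\alpha=\begin{pmatrix}1-\alpha&0\\ \alpha&1-\alpha\end{pmatrix}.$$

Exclude those $x^0$ for which some finite product of these matrices and their transposes, possibly empty, maps $(x_1^0,x_2^0)^T$ to a vector with equal entries. The matrices are invertible, so the excluded points form a countable union of planes.

Put $b=w_0/\xi_0^2$. Then $b>2/a^2$ and $b\xi_0<\epsilon$. We prove by induction that

$$0<\xi_k\le\xi_0,\qquad \frac b2\le\frac{w_k}{\xi_k^2}\le2b,\qquad 0<|u_k|\le\frac{2w_k}{\sqrt\delta},\qquad \alpha_j\le\bar\alpha\ \ (j<k). \tag{4.2}$$

This holds for $k=0$. Assume that it holds up to index $k$.

*The direction.* By (4.2), $w_k\le2\epsilon\xi_k\le\xi_k$ and $|u_k|\le\xi_k/2$. Thus all components of $x^k$ lie in $(0,\xi_k]$. On $[0,1/2]^3$ we have

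$$\phi-\phi^*=\tfrac12u^2+2w^2,\qquad g=(-1+u,\,-1-u,\,-1+4w),\qquad |\psi_3|=\min\{1,4\nu\}w. \tag{4.3}$$

Hence $\rho(x^k)\ge\min\{c_1,a\sqrt{w_k}\}\ge\xi_k$. All three variables are active, and $\lambda_k$ plays no role.

If $u_k>0$, then $\mathcal A_1^k=\{1,3\}$ and $d^k=(-x_1^k,u_k,-w_k)$. If $u_k<0$, the first two components exchange roles. So $(x_1,x_2)^T$ is multiplied by $T_{\alpha_k}$ or its transpose. With $s_k=\max\{x_1^k,x_2^k\}\ge\xi_k/2$, we obtain $t_k\ge\alpha_ks_k$ and

$$\begin{aligned}\xi_{k+1}&=\xi_k-\tfrac12\alpha_k(\xi_k-|u_k|),\\ w_{k+1}&=(1-\alpha_k)w_k,\\ |u_{k+1}|&=\big|(1-\alpha_k)|u_k|-\alpha_ks_k\big|.\end{aligned} \tag{4.4}$$

*The steplength.* For $j\le k$, (4.2) and (4.3) give $\Gamma_j\le2(1+1/\delta)w_j^2$. Each index $j$ in the maximum defining $R_k$ satisfies $w_j\le(1-\bar\alpha)^{1-M}w_k$. By the choice of $\bar\alpha$,

$$R_k\le K(1-\bar\alpha)^2w_k^2. \tag{4.5}$$

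Since $\delta\alpha_k^2\xi_k^2/4\le\delta t_k^2\le R_k$, it follows that

$$\alpha_k\le K_1w_k/\xi_k\le2\epsilon K_1\le\bar\alpha. \tag{4.6}$$

In particular, $\xi_k/2\le\xi_{k+1}\le\xi_k$ and $R_k\le Kw_{k+1}^2$.

*The difference $u$.* All steplengths so far are less than one, so $u_{k+1}\neq0$ by the choice of $x^0$. If $(1-\alpha_k)|u_k|\ge\alpha_ks_k$, then

$$|u_{k+1}|\le(1-\alpha_k)|u_k|\le2w_{k+1}/\sqrt\delta.$$

Otherwise $|u_{k+1}|\le t_k$, and (2.3) gives

$$(\tfrac12+\delta)u_{k+1}^2\le\Gamma_{k+1}+\delta t_k^2\le Kw_{k+1}^2 .$$

By the definition of $K$, this is the same bound on $|u_{k+1}|$.

*The ratio $w/\xi^2$.* We use $|\log(1-s)+s|\le s^2$ on $[0,1/2]$. By (4.4) and (4.6), for every $j\le k$,

$$\Big|\log\frac{w_{j+1}}{\xi_{j+1}^2}-\log\frac{w_j}{\xi_j^2}\Big|\le\alpha_j\frac{|u_j|}{\xi_j}+\frac32\alpha_j^2\le K_2\alpha_j\frac{w_j}{\xi_j}\le8K_2b(\xi_j-\xi_{j+1}).$$

The last inequality uses $w_j\le2b\xi_j^2$ and $\xi_j-\xi_{j+1}\ge\alpha_j\xi_j/4$. The sum over $j\le k$ is at most $8K_2b\xi_0\le\log2$. This completes the induction.

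By (4.2), (4.3) and (4.5), we have $\Gamma_k\asymp R_k\asymp\xi_k^4$ and $\|x^k\|\asymp\xi_k$. Also, $\xi_k-\xi_{k+1}\le t_k$. Lemma 4.1 gives $\xi_k^4\ge ck^{-2}$, and Theorem 3.1 gives the reverse bound. □

If $\eta$ is rational, as in the experiments of [3], then every $x^0\in U$ with $x_1^0/x_2^0$ irrational is covered. Since $\mathcal F^k$ is always empty, no change to the update of the free variables can remove the example. This includes a subspace Newton step.

**Remark 4.1.** An exact line search does not remove it either. Take $U$ for $M=1$ and $\delta=1/2$, let $x^0\in U$ have $u_0\ne0$, and let $\alpha_k$ minimize $\phi(x^k+\alpha d^k)$ over $[0,1]$. This function of $\alpha$ is quadratic, with second derivative $(s_k+|u_k|)^2+4w_k^2\ge\|d^k\|^2$. Hence (2.3) holds, and (4.6) shows that $\alpha_k<1$. The vanishing of the derivative at $\alpha_k$ gives

$$|u_{k+1}|(s_k+|u_k|)=4w_kw_{k+1}>0.$$

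So the induction goes through with no further excluded points. Summing (2.3) gives (2.10), and Lemma 4.1 yields $\Gamma_k\ge ck^{-2}$.

### 4.2. Problems with a nested pair

Let $f$ satisfy Assumption 2.1. For $\sigma>0$, consider (1.1) in $n+1$ variables with the smooth part

$$f_\sigma(x,y)=f(x)+\tfrac\sigma2(y-1)^2-\mu y .$$

This problem also satisfies Assumption 2.1, and its solution set is $X^*\times\{1\}$.

Suppose that $x^*,\hat x$ is a nested pair, and put $z=(\hat x-x^*)/\|\hat x-x^*\|$. Consider an iterate $(x^*+\xi_kz,\,1+e_k)$ with small $\xi_k,e_k>0$. Its first block lies in $X^*$. Hence $\Gamma_k=\sigma e_k^2/2$ and $\|\psi\|=\nu\sigma e_k$. Assume that

$$\xi_k\le\omega(\nu\sigma e_k). \tag{4.7}$$

Then $\mathcal F^k=\mathcal T(x^*)\cup\{n+1\}$. All other indices lie in $\mathcal A_1^k$, since $|g_i^*|\le\mu$. Also, $v_i=0$ on $\mathcal T(x^*)$. Therefore $d^k=(-\xi_kz,-\lambda_k\sigma e_k)$ and

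$$\xi_{k+1}=(1-\alpha_k)\xi_k,\qquad e_{k+1}=(1-\alpha_k\lambda_k\sigma)e_k,\qquad t_k\ge\alpha_k\xi_k. \tag{4.8}$$

If all earlier steps had this form with $\alpha_j\lambda_j\sigma\le1/2$, then $R_k\le4^{M-1}\Gamma_k$. In that case (2.3) gives

$$\alpha_k\le K_3\,e_k/\xi_k,\qquad K_3=2^{M-1}\sqrt{\sigma/(2\delta)}. \tag{4.9}$$

These formulas give a converse to Theorem 3.2(ii), and show that Theorem 3.1 is sharp for every $\theta<1$.

**Theorem 4.2.** *Suppose that $f$ satisfies Assumption 2.1 and that $X^*$ contains a nested pair. Let $\omega$ be given by (2.1), let $\lambda\in[\alpha_{\min},\alpha_{\max}]$, and put $\sigma=1/(\theta\lambda)$. Then there are starting points from which Algorithm 2.1, applied to $f_\sigma$ with $\lambda_k\equiv\lambda$, satisfies*

$$\Gamma_k\asymp k^{-1/(1-\theta)}.$$

*Proof.* Put $b=c_2^{-1/\theta}/(\nu\sigma)$ and $\kappa=1/\theta-1$. Take $\xi_0$ small and $e_0=2b\xi_0^{1/\theta}$. We claim that for all $k$,

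$$b\le e_k/\xi_k^{1/\theta}\le4b,\qquad \alpha_j\le\theta/2\quad(j<k).$$

Assume this up to index $k$. The lower bound on the ratio gives (4.7). By (4.9), $\alpha_k\le4bK_3\xi_k^\kappa$, which is at most $\theta/2$ if $\xi_0$ is small. By (4.8), step $j\le k$ changes the logarithm of the ratio by at most

$$\big|\log(1-\alpha_j/\theta)-\theta^{-1}\log(1-\alpha_j)\big|\le\frac{2\alpha_j^2}{\theta^2}\le C\alpha_j\xi_j^\kappa\le C(\xi_j^\kappa-\xi_{j+1}^\kappa).$$

Here we used $1-(1-\alpha)^\kappa\ge\min\{1,\kappa\}\alpha$, and the constants do not depend on $\xi_0$. The total change is at most $C\xi_0^\kappa\le\log2$ for small $\xi_0$. This proves the claim.

It follows that $\Gamma_k\asymp R_k\asymp\xi_k^{2/\theta}$. Lemma 4.1 and Theorem 3.1 complete the proof. □

Along this run, the subspace Barzilai–Borwein quotient of [3] equals $1/\sigma=\theta\lambda$. For $\lambda=\alpha_{\min}$, the safeguard [3, (2.15)] replaces it by $\alpha_{\min}$. The run is then that of ABB with $\lambda_0=\alpha_{\min}$.

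The set $X^*\times\{1\}$ has a nested pair exactly when $X^*$ does. Combining Theorems 3.2 and 4.2, we obtain a characterization.

**Corollary 4.1.** *Suppose that Assumption 2.1 holds, that $X^*$ is a polyhedron, and that $\omega$ is given by (2.1). Then $X^*$ has no nested pair if and only if every run of Algorithm 2.1 on $f_\sigma$, for every $\sigma>0$, converges R-linearly.*

### 4.3. Other identification functions

By Theorem 3.1, a suitable threshold proportional to the residual always gives a linear rate. Our last theorem shows that no choice of $\omega$ combines this guarantee with the identification property of [3, Theorem 2.1].

**Theorem 4.3.** *Let $\alpha_{\min}<\alpha_{\max}$, and let $\omega$ satisfy Assumption 2.2. Suppose that $\mathcal A(x)=\mathcal G(\bar x)$ near the solution $\bar x$ whenever $f$ is a strongly convex quadratic of one variable. Then there are a problem in two variables satisfying Assumption 2.1, a starting point, and steplengths $\lambda_k\in[\alpha_{\min},\alpha_{\max}]$ for which $\Gamma_k>0$ and $\Gamma_{k+1}/\Gamma_k\to1$.*

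*Proof.* Take $f(x)=\tau x^2/2-\mu x$ with $0<\tau<1/\nu$. Then $\bar x=0$, and $|\psi(x)|=\nu\tau x$ for $x>0$. The hypothesis gives $\omega(\nu\tau x)\ge x$ for small $x>0$. Since $\tau$ can be arbitrarily small, $\omega(t)/t\to\infty$ as $t\downarrow0$.

Now take $f(x)=\mu H(x-3)$. It satisfies Assumption 2.1 with $X^*=[0,2]$, which contains the nested pair $0,2$. Use the construction of Section 4.2 with $\sigma=1/\alpha_{\min}$, and put

$$\beta=\min\{2,\alpha_{\max}/\alpha_{\min}\},\qquad r_k=\xi_k/e_k,\qquad \chi(e)=\inf_{0<s\le e}\frac{\omega(\nu\sigma s)}{s}.$$

Then $\beta>1$, and $\chi(e)$ increases to infinity as $e\downarrow0$. Let $r_0=4K_3$, and take $e_0$ small enough that $r_0\le\chi(e_0)$ and the construction applies. Choose $\lambda_k=\beta\alpha_{\min}$ if $2r_k\le\chi(e_k)$, and $\lambda_k=\alpha_{\min}$ otherwise.

We show inductively that $r_0\le r_k\le\chi(e_k)$ and $\alpha_k\le1/4$. The upper bound on $r_k$ implies (4.7). The lower bound and (4.9) give $\alpha_k\le1/4$. By (4.8), the choice $\lambda_k=\alpha_{\min}$ leaves $r_k$ unchanged, while the other choice gives

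$$1+(\beta-1)\alpha_k\le\frac{r_{k+1}}{r_k}=\frac{1-\alpha_k}{1-\beta\alpha_k}\le2. \tag{4.10}$$

In both cases $r_k\le r_{k+1}\le\chi(e_k)\le\chi(e_{k+1})$, as required.

Lemma 2.2 gives $e_k\to0$, so $\sum_k\alpha_k=\infty$ by (4.8). If $r_k$ were bounded, then (4.10) would apply for all large $k$ and would force $r_k\to\infty$. Hence the nondecreasing sequence $r_k$ tends to infinity. By (4.9), $\alpha_k\to0$, and so $\Gamma_{k+1}/\Gamma_k=(1-\alpha_k\lambda_k\sigma)^2\to1$. □

## 5. Conclusions

On the least squares and logistic problems for which it was designed, the method of Cheng and Dai converges R-linearly, with no uniqueness or strict complementarity assumption. On the larger class of Assumption 2.1, its worst-case objective gap has exact order $k^{-2}$, and the Huber loss already attains this order. The cause is that an identification function must be much larger than the residual, so the active variables can dominate the search direction and force short steps.

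The slow examples have nonisolated solutions, as Theorem 3.2 requires, and so they do not conflict with the identification theorem of [3]. They start near the solution set, and we make no claim about runs started from the zero vector with continuation. Theorems 4.2 and 4.3 use particular admissible steplengths. For $1/2<\theta<1$, we do not know whether one example can be sublinear for all subspace steplengths, as (4.1) is for $\theta=1/2$.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. **16** (2005), 531–547.

[2] D. P. Bertsekas, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim. **20** (1982), 221–246.

[3] W. Cheng and Y.-H. Dai, *Gradient-based method with active set strategy for $\ell_1$ optimization*, Math. Comp. **87** (2018), 1283–1305.

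[4] Y.-H. Dai, *On the nonmonotone line search*, J. Optim. Theory Appl. **112** (2002), 315–330.

[5] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, *Active set identification and rapid convergence for degenerate primal-dual problems*, arXiv:2602.10436, 2026.

[6] D. Drusvyatskiy and A. S. Lewis, *Error bounds, quadratic growth, and linear convergence of proximal methods*, Math. Oper. Res. **43** (2018), 919–948.

[7] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim. **9** (1998), 14–32.

[8] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal. **23** (1986), 707–716.

[9] W. W. Hager, D. T. Phan, and H. Zhang, *Gradient-based methods for sparse recovery*, SIAM J. Imaging Sci. **4** (2011), 146–165.

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

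[11] Z.-Q. Luo and P. Tseng, *On the linear convergence of descent methods for convex essentially smooth minimization*, SIAM J. Control Optim. **30** (1992), 408–425.

[12] P. Tseng and S. Yun, *A coordinate gradient descent method for nonsmooth separable minimization*, Math. Program. **117** (2009), 387–423.

[13] Z. Wen, W. Yin, H. Zhang, and D. Goldfarb, *On the convergence of an active-set method for $\ell_1$ minimization*, Optim. Methods Softw. **27** (2012), 1127–1146.

[14] P. Wolfe, *On the convergence of gradient methods under constraint*, IBM J. Res. Develop. **16** (1972), 407–411.

[15] Z. Xia, M. Tao, and G. Yin, *KL-guided support selection and subspace cubic Newton methods for sparse optimization*, arXiv:2611.22940, 2026.
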